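\documentclass[11pt]{article}
\usepackage[margin=1.1in,a4paper]{geometry}
\usepackage{mathtools,amsmath,amssymb,amsthm,algorithm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\OT}{\mathrm{OT}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Multiscale Annealing for Optimal Transport:\\
flat covers, diffuse plans and a square-root law in the dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
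\maketitle

\begin{abstract}
Annealing is believed to speed up optimal transport (OT) solvers on point clouds because it exploits a multiscale structure of the cost. We quantify how much of this structure is present in the worst case. For $N$ points in a fixed dimension $d$, with polynomially bounded integer data, we show that an annealing scheme solves quadratic OT exactly and deterministically in time $N^{2-\Omega(d^{-1/2}\log^{-5/2}d)}$. Until now, even the closest pair between the two clouds was only known to be computable in time $N^{2-\Theta(1/d)}$. Our bound applies to that problem too, and to the diameter and the Euclidean minimum spanning tree. For all large $d$ it improves exponents that date from 1991. The square root is the natural limit: a saving of $C/\sqrt d$ with $C$ large would improve the known algorithms for Hopcroft's problem. These results follow from a structure theorem. A nonnegative matrix with polynomially bounded integer factors of rank $k$ can be covered by nearly constant blocks of total size $N^{2-k^{-1/2+o(1)}}$, and this is optimal up to the $o(1)$. The proof reduces, by compactness, to showing that an optimal transport plan cannot spread its mass too evenly.
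\end{abstract}

\section{Introduction}
Consider two point clouds $x_1,\dots,x_m$ and $y_1,\dots,y_n$ in $\RR^d$, carrying positive probability vectors $p$ and $q$. The quadratic optimal transport (OT) problem between them is
\begin{align}\label{eq:OT}
\OT(p,q)\coloneqq\min_{\pi\in\Gamma(p,q)}\langle c,\pi\rangle,\qquad c_{ij}=\Vert x_i-y_j\Vert^2,
\end{align}
where $\Gamma(p,q)$ is the set of nonnegative matrices with row sums $p$ and column sums $q$. The dual problem maximizes $\langle u,p\rangle+\langle v,q\rangle$ over the potentials $(u,v)$ whose \emph{slack matrix}
\begin{align}\label{eq:slack}
S_{ij}\coloneqq c_{ij}-u_i-v_j=\big\langle(\Vert x_i\Vert^2-u_i,\,1,\,-2x_i),\ (1,\,\Vert y_j\Vert^2-v_j,\,y_j)\big\rangle
\end{align}
is nonnegative. With $N=m+n$ and $d$ fixed, the input has size $O(N)$, while the linear program has of the order of $N^2$ variables. We ask how far below $N^2$ the running time can go.

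\paragraph{Annealing} Large-scale solvers approach~\eqref{eq:OT} through a sequence of blurred problems of decreasing temperature. For Sinkhorn's algorithm, Chizat~\cite{chizat} characterized the concave schedules for which this converges, and further variants are studied in~\cite{chin,lipinski}. These analyses hold for any cost matrix, and each iteration takes $mn$ operations. On point clouds, practical solvers also coarsen the cost at each temperature~\cite{feydy,schmitzer}. The conclusion of~\cite{chizat} asks for tools to study how annealing benefits from such multiscale structure. We take up the worst-case form of this question, with no regularity assumption on the clouds.

\paragraph{Exact geometric algorithms} Ignoring the geometry, one solves~\eqref{eq:OT} in time $N^{2+o(1)}$ by minimum-cost flow~\cite{chen,brand}. For unit masses, $\tilde O(N^{3/2})$ weighted nearest neighbor operations suffice~\cite{sharathkumar}, which is subquadratic only in low dimension. The benchmark in this area is the simpler task of finding the closest pair $(x_i,y_j)$. After the first subquadratic bounds of Yao~\cite{yao}, Agarwal, Edelsbrunner, Schwarzkopf and Welzl~\cite{aesw} obtained, for this task and for the Euclidean minimum spanning tree, the running time
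\begin{align}\label{eq:classical}
N^{2-\frac{2}{\lceil d/2\rceil+1}+\epsilon}.
\end{align}
To our knowledge this exponent has not been improved since, even for coordinates of $O(\log N)$ bits. The known evidence of hardness comes from Hopcroft's problem, through a reduction that squares the dimension~\cite{erickson,williams}. It therefore leaves a gap between a saving of order $1/d$ and one of order $1/\sqrt d$.

\paragraph{Flat covers} We use the following notion of multiscale structure. Let $S$ be a nonnegative integer matrix. A \emph{flat cover} of $S$ is a family of nonempty blocks $B=I\times J$, possibly overlapping, which covers all the entries, together with integer levels $\sigma(B)\geq0$ such that
$$
\sigma(B)\leq S_{ij}\leq2\sigma(B)\qquad\text{for all }(i,j)\in B.
$$
Its \emph{size} is $\sum_B(|I|+|J|)$. For the cost $c$ itself, well-separated pair decompositions~\cite{callahan} give flat covers of nearly linear size, and these lead to fast approximate solvers~\cite{afpvx}. Alg.~\ref{alg:annealing} instead covers the \emph{slack} matrix, anew at each round. The duality gap plays the role of the temperature, and each round halves it.

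\begin{algorithm}
\caption{Multiscale annealing}\label{alg:annealing}
\begin{enumerate}
\item \textbf{Input}: point clouds $(x_i)$, $(y_j)$, masses $p$, $q$, number of rounds $T$
\item \textbf{Initialize}: $u=0$, $v=0$
\item \textbf{Repeat $T$ times}:
\begin{enumerate}
\item compute a flat cover of the slack matrix $S$, and let $\tilde S_{ij}=\min\{\sigma(B):(i,j)\in B\}$
\item compute an optimal plan $\pi$ and optimal integer potentials $(u',v')$, with $u_1'=0$, for the cost $\tilde S$ (without forming this matrix)
\item set $(u,v)\leftarrow(u+u',v+v')$
\end{enumerate}
\item \textbf{Return}: $\pi$ and $(u,v)$
\end{enumerate}
\end{algorithm}

\paragraph{Contributions} We close the gap between $1/d$ and $1/\sqrt d$, up to logarithmic factors in $d$.
\begin{itemize}
\item In Section~\ref{sec:main}, we show that Alg.~\ref{alg:annealing} solves~\eqref{eq:OT} exactly with exponent $2-d^{-1/2+o(1)}$ (Thm.~\ref{thm:OT}), as a consequence of a bound on flat covers (Thm.~\ref{thm:cover}). The same exponent holds for closest pairs and related problems (Cor.~\ref{cor:NN}). It is optimal for flat covers, and optimal for OT unless Hopcroft's problem has faster algorithms (Prop.~\ref{prop:lower}).
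\item In Section~\ref{sec:cover}, we construct the covers by recursion. The only obstruction to this recursion is a continuous object that we call a \emph{diffuse plan}.
\item In Section~\ref{sec:diffuse}, we rule out diffuse plans. We attach to such a plan a codimension $t$, and prove both $t\geq1/\rho$ and $t\leq C\rho d\log^5d$, where $\rho$ is the saving in the exponent. This is the origin of the square root.
\item Section~\ref{sec:three} records a by-product: for $d\leq3$ the argument gives exponent $1+\epsilon$.
\end{itemize}

These are statements about exponents. The implied constants come from compactness and are not explicit, so we make no practical claim. For closest pairs, we improve on~\eqref{eq:classical} when $d=3$ and when $d$ is large, but not for intermediate $d$. The inner solver of Alg.~\ref{alg:annealing} is a flow algorithm, and we prove nothing new about Sinkhorn's iterates.

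Several ingredients are borrowed. The outer loop is a form of cost scaling~\cite{gabow}, and flows through block covers are used in~\cite{afpvx,cabello}. A square root of the rank appears in Lovett's bound for the log-rank conjecture~\cite{lovett}. That argument needs entries of bounded magnitude, whereas a slack matrix has many scales. Prop.~\ref{prop:low} is inspired by the smallness of singular sets of convex functions~\cite{anderson}. Prop.~\ref{prop:up} combines chaining with the online learning of quantum states~\cite{aaronson}.

\subsection{Notation} Subspaces and hyperplanes are linear unless stated otherwise, and $P_V$ is the orthogonal projection on $V$. A measure \emph{charges} a set if it gives it positive mass. For a bounded nonempty $A\subset\RR^r$ we write
$$
\vol(A)\coloneqq\sup\{|\det(a_1,\dots,a_r)|:a_1,\dots,a_r\in A\}.
$$
Entropy, mutual information and relative entropy are denoted by $\HH$, $\MI$ and $\KL$, with natural logarithms. With $c_0>0$ a small absolute constant fixed in Section~\ref{sec:diffuse}, we set
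$$
\rho_k\coloneqq1\quad\text{for }k\leq5,\qquad\qquad\rho_k\coloneqq\frac{c_0}{\sqrt k\,(\log k)^{5/2}}\quad\text{for }k\geq6.
$$
Given $\rho\in(0,1)$, we let $\Phi(a,b)\coloneqq a^{1-\rho}b+ab^{1-\rho}$. The parameter $U\geq2$ bounds the input integers. Running times are for a random access machine, and their constants depend on the dimension, on $\rho$ and on $\epsilon$. We omit factors $N^{o(1)}(\log U)^{O(1)}$, including the cost of arithmetic, since a slight change of $\rho$ and $\epsilon$ absorbs them.

\section{Exact optimal transport by annealing}\label{sec:main}

\subsection{The main results}

\begin{theorem}[Complexity of OT]\label{thm:OT}
Fix $d\geq1$, $0<\rho<\rho_{d+2}$ and $\epsilon>0$. Assume that the points lie in $\{-U,\dots,U\}^d$ and that the masses have a common denominator $Q\leq U$. Then Alg.~\ref{alg:annealing}, with $T=\lceil\log_2(4dU^3)\rceil+2$, returns an optimal plan and optimal potentials for~\eqref{eq:OT} in deterministic time $O(N^{2-\rho}U^\epsilon)$.
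\end{theorem}

The plan is returned as a list of its nonzero entries. Since $\epsilon$ is arbitrary and independent of $\rho$, the factor $U^\epsilon$ can be dropped whenever $U$ is polynomial in $N$, of any degree. The substance of the theorem is in the next statement, which is proved in Sections~\ref{sec:cover}--\ref{sec:three}.

\begin{theorem}[Flat covers]\label{thm:cover}
Fix $k\geq1$, $0<\rho<\rho_k$ and $\epsilon>0$. Let $\xi_1,\dots,\xi_m,\eta_1,\dots,\eta_n\in\{-U,\dots,U\}^k$ be such that $S_{ij}=\langle\xi_i,\eta_j\rangle\geq0$ for all $i,j$. Then $S$ has a flat cover of size $O(N^{2-\rho}U^\epsilon)$, which can be computed deterministically within the same bound.
\end{theorem}

\begin{proof}[Proof of Thm.~\ref{thm:OT}]
\textbf{Convergence.} In each round $S/2\leq\tilde S\leq S$ and $u_i'+v_j'\leq\tilde S_{ij}$, so the slack matrix stays nonnegative and integer. Consider the duality gap
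$$
g\coloneqq\OT(p,q)-\langle u,p\rangle-\langle v,q\rangle=\min_{\pi\in\Gamma(p,q)}\langle S,\pi\rangle.
$$
A round decreases it by $\min_\pi\langle\tilde S,\pi\rangle\geq g/2$. Initially $g\leq4dU^2$, and $Qg$ is always an integer, so $g=0$ after $T-1$ rounds. In the last round $\langle S,\pi\rangle\leq2\langle\tilde S,\pi\rangle=0$, hence $\pi$ is optimal.

\textbf{Size of the numbers.} All masses are positive. So for each $i$ and $j$ there are $j'$ and $i'$ such that the dual constraints $(i,j')$ and $(i',j)$ are tight for $(u',v')$. It follows that
$$
u_i'+v_j'=\tilde S_{ij'}+\tilde S_{i'j}-(u'_{i'}+v'_{j'})\geq-\max S.
$$
Thus $\max S$ at most doubles in each round, and stays $U^{O(1)}$. Since $u_1=0$, the potentials are $U^{O(1)}$ as well. By~\eqref{eq:slack}, Thm.~\ref{thm:cover} applies with $k=d+2$, and step (a) takes time $O(N^{2-\rho}U^{O(\epsilon)})$.

\textbf{Step (b).} Build a network with one vertex for each row, column and block. For each block $B=I\times J$, add arcs $i\to B$ of cost $\sigma(B)$ for $i\in I$, and arcs $B\to j$ of cost $0$ for $j\in J$. The number of arcs is the size of the cover, and the distance from $i$ to $j$ is $\tilde S_{ij}$. With supplies $Qp$ and demands $Qq$, Lem.~\ref{lem:flow} gives an optimal flow and optimal integer potentials in almost-linear time. Restricting the potentials to rows and columns gives $(-u',v')$, up to a constant. Pairing greedily the inflow and the outflow at each block vertex gives $Q\pi$.
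\end{proof}

\subsection{Closest pairs and related problems}

\begin{corollary}\label{cor:NN}
Fix $d$, $\rho$ and $\epsilon$ as in Thm.~\ref{thm:OT}. For points in $\{-U,\dots,U\}^d$, one can find a nearest and a farthest $y_j$ for every $x_i$ in deterministic time $O(N^{2-\rho}U^\epsilon)$. The same bound holds for the bichromatic closest pair, the diameter and the Euclidean minimum spanning tree.
\end{corollary}
\begin{proof}
Let $S_{ij}=\pm\Vert x_i-y_j\Vert^2-u_i$, starting from $u_i=-4dU^2$. Compute a flat cover, and add to each $u_i$ the least level of a block that contains row $i$. This keeps $S$ nonnegative and at least halves the minimum of each row. After $O(\log U)$ rounds each row lies in a block of level $0$, which exhibits a minimizer. The closest pair and the diameter follow. The spanning tree reduces to bichromatic closest pairs on subsets of the input, with polylogarithmic overhead~\cite{aesw}.
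\end{proof}

\subsection{A discussion on optimality}
Hopcroft's problem in $\ZZ^a$ asks whether two lists of $n$ vectors contain an orthogonal pair. The best running time we know of is $O(n^{2-2/a})$~\cite{chan}. The first part of the next result adapts the reduction of~\cite{erickson,williams}; see also~\cite{rohatgi} for the Euclidean cost. The second part thins a lattice at random, in the spirit of~\cite{brass}.

\begin{proposition}[Lower bounds]\label{prop:lower}
In both statements, all integers are polynomially bounded.
\begin{enumerate}
\item[(i)] Hopcroft's problem in $\ZZ^a$ reduces in $O(n)$ arithmetic operations to computing~\eqref{eq:OT} in dimension $d=\binom{a+1}{2}+1$, with $N=2n+2$.
\item[(ii)] For $b\geq1$ and $k=(b+1)(2b+3)$, there are arbitrarily large instances of Thm.~\ref{thm:cover} whose flat covers all have size $\Omega(N^{2-2/(b+1)}/\log N)$.
\end{enumerate}
\end{proposition}

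By (i), a saving of $C/\sqrt d$ in Thm.~\ref{thm:OT}, for a constant $C>\sqrt2$ and large $d$, would improve on the bound for Hopcroft's problem. By (ii), the best saving in Thm.~\ref{thm:cover} is $O(1/\sqrt k)$, unconditionally.

\begin{proof}
(i) Let $(z_i)$ and $(z_j')$ be the two lists, with $n\geq2$. Add a row and a column of index $0$, and set $S_{ij}=\langle z_i,z_j'\rangle^2$ and $S_{i0}=S_{0j}=0$ for $i,j\geq1$, and $S_{00}=1$. Expanding the square gives integer points in dimension $d$ with $S_{ij}=-\langle x_i,y_j\rangle$. Up to terms that do not depend on the plan, the cost is then $2S$. On each side, take masses proportional to $n-1$ at index $0$ and to $1$ elsewhere. A plan that avoids $(0,0)$ moves exactly one unit between nonzero indices, and any pair can be used for this. Hence $\min_\pi\langle S,\pi\rangle=0$ if and only if there is an orthogonal pair.

(ii) Keep each point of $\{1,\dots,R\}^{2b+1}$ independently with probability $R^{-b}$. Grid points span $R^{O(1)}$ affine subspaces of dimension at most $b$, and each contains at most $R^b$ grid points. By Chernoff's bound, some outcome $Z$ has $\Theta(R^{b+1})$ points, with $O(\log R)$ in each such subspace. Some value $\tau$ is taken by $\langle z,z'\rangle$ on $\Omega(|Z|^2/R^2)$ pairs of $Z\times Z$. The matrix $(\langle z,z'\rangle-\tau)^2$ has an integer factorization in dimension $k$. In a zero block $I\times J$, the affine hulls of $I$ and $J$ have orthogonal directions, so one of them has dimension at most $b$. Hence $|I||J|\leq O(\log R)(|I|+|J|)$. The zero entries must be covered by zero blocks, which gives the bound.
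\end{proof}

\section{Construction of flat covers}\label{sec:cover}

\subsection{Diffuse plans}
Let $\rho\in(0,1)$ and $r\geq1$. Let $\pi$ be a compactly supported probability measure on $\RR^r\times\RR^r$, with marginals $\pi_1$ and $\pi_2$. We call it a \emph{$\rho$-diffuse plan} if there are constants $C,\theta>0$ and probability measures $\mu,\nu$ such that:
\begin{itemize}
\item[(D1)] $\langle x,y\rangle=0$ on $\supp\pi$, and $\langle x,y\rangle\geq0$ on $\supp\pi_1\times\supp\pi_2$;
\item[(D2)] $\pi(A\times B)\leq C\,\Phi(\mu(A),\nu(B))$ for all Borel sets $A,B$;
\item[(D3)] both marginals give mass at most $C\delta^\theta$ to $\{|\langle e,\cdot\rangle|\leq\delta\}$, for all unit vectors $e$ and $\delta>0$.
\end{itemize}
Condition (D1) says that $\pi$ is an optimal plan with slack $\langle x,y\rangle$. Condition (D2) says, for small $\rho$, that on rectangles $\pi$ is almost as spread out as a product measure. Condition (D3) excludes degenerate marginals. The definition is symmetric in the two variables, and it is preserved by conditioning $\pi$ on a set of positive measure.

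\begin{theorem}[No diffuse plans]\label{thm:diffuse}
If $r\leq k$ and $0<\rho<\rho_k$, there is no $\rho$-diffuse plan on $\RR^r\times\RR^r$.
\end{theorem}

We postpone the proof and first deduce Thm.~\ref{thm:cover}.

\subsection{One step of refinement}
Partition each cube $[-2,2]^r$ into cubic \emph{cells} of side $2^{-h}$. Suppose we are given measures $\mu,\nu$ on two such cubes, and a bilinear form $x^\top My$. A pair of cells is \emph{critical} if both cells have positive mass and the form satisfies $\sup>2\inf$ on their product.

\begin{lemma}[Fractional covers]\label{lem:step}
Fix $k$, $0<\rho<\rho_k$ and $\theta>0$. There is an integer $h$ with the following property. Let $1\leq r_1,r_2\leq k$, let $M\in\RR^{r_1\times r_2}$ have $\max_{a,b}|M_{ab}|=1$, and let $\mu,\nu$ be probability measures on $[-2,2]^{r_1}$ and $[-2,2]^{r_2}$ with $x^\top My\geq0$ on $\supp\mu\times\supp\nu$. Then there are weights $\lambda_{A,B}\in[0,1]$, indexed by pairs of nonempty unions of cells, such that the rectangles containing any given critical pair have total weight at least $1$, and
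\begin{align}\label{eq:step}
\sum_{A,B}\lambda_{A,B}\,\Phi(\mu(A),\nu(B))\,(\vol(A)\vol(B))^\theta\leq\frac14.
\end{align}
\end{lemma}
\begin{proof}
We argue as in the duality proof of Frostman's lemma. Suppose that each $h$ admits a counterexample $(M_h,\mu_h,\nu_h)$. Minimizing the left-hand side of~\eqref{eq:step} is a covering linear program, in which the constraints $\lambda\leq1$ are redundant. Its dual gives a probability measure $\pi^{(h)}$ on the centers of the critical pairs such that, for all unions of cells,
\begin{align}\label{eq:frostman}
\pi^{(h)}(A\times B)\leq4\,\Phi(\mu_h(A),\nu_h(B))\,(\vol(A)\vol(B))^\theta.
\end{align}
Along a subsequence, $r_1$ and $r_2$ are constant, $M_h\to M\neq0$, and $(\mu_h,\nu_h,\pi^{(h)})$ converges weakly to some $(\mu,\nu,\pi)$.

Eq.~\eqref{eq:frostman} holds in the limit for all Borel sets. Indeed, let $A,B$ be compact and $\delta>0$. For large $h$, the cells that meet the open $\delta$-neighborhood of $A$ lie in its closed $2\delta$-neighborhood, and likewise for $B$. Apply~\eqref{eq:frostman} to the unions of these cells, use the portmanteau theorem on both sides, and let $\delta\to0$. The case of Borel sets follows by inner regularity. In particular $\pi_1\ll\mu$ and $\pi_2\ll\nu$.

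The inequality $x^\top My\geq0$ on $\supp\mu\times\supp\nu$ passes to the limit. On a critical pair, the form has oscillation $O(2^{-h})$, a nonnegative supremum, and an infimum smaller than its oscillation. It is therefore $O(2^{-h})$ in absolute value, so $x^\top My=0$ on $\supp\pi$. Finally, the part of a cube within distance $\delta$ of a hyperplane has $\vol=O(\delta)$, so the marginals give it mass $O(\delta^\theta)$.

Write $M=L_1^\top L_2$ with $L_1,L_2$ onto $\RR^r$, where $r$ is the rank of $M$. The image of $\pi$ by $(L_1,L_2)$ satisfies (D1)--(D3). This contradicts Thm.~\ref{thm:diffuse}.
\end{proof}

\subsection{The recursion}
\begin{proof}[Proof of Thm.~\ref{thm:cover}]
Fix $\theta>0$ and take $h$ from Lem.~\ref{lem:step}.

\textbf{A potential.} Let $v_0\in(0,1]$ be a lower bound on $\vol$ for all cells in dimensions $1,\dots,k$, and let $R=(kU)^k/v_0$. For a nonempty set $F$ of input vectors spanning a space of dimension $r$, let $v(F)$ be $R^r$ times the largest $r$-dimensional volume of a parallelotope spanned by elements of $F$. We set $v(F)=1$ if $r=0$. Gram determinants are integers, so
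\begin{align}\label{eq:v}
R^r\leq v(F)\leq R^r(kU)^k.
\end{align}
The potential of a nonempty block is
$$
\Psi(I\times J)\coloneqq\Phi(|I|,|J|)\,\big(v(\{\xi_i\}_{i\in I})\,v(\{\eta_j\}_{j\in J})\big)^\theta\ \geq\ |I|+|J|.
$$

\textbf{An elementary step.} Consider a block $B_0=I\times J$. Choose among $(\xi_i)_{i\in I}$ a basis of their span in which all of them have coordinates in $[-2,2]$. To find it, swap a vector into the basis whenever one of its coordinates exceeds $2$ in absolute value. Each swap doubles the volume, so there are $O(\log U)$ swaps. Do the same for $(\eta_j)_{j\in J}$. In these coordinates the entries of the block read $x^\top My$, with $M$ a submatrix of $S$.

If $M$ is zero or empty, output $B_0$ with level $0$. Otherwise, apply Lem.~\ref{lem:step} to a multiple of $M$ and to the empirical measures of the rows and columns. Each pair of occupied cells that is not critical defines a sub-block, which we output with level $\lceil\inf x^\top My\rceil$. Each pair $(A,B)$ of unions of cells defines a sub-block $B_1$. If it is nonempty, we call it a child of $B_0$ and give it the weight $\lambda_{A,B}$.

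Let $F$ be the set of row vectors of $B_0$, and $F'$ the set of those with coordinates in $A$. Then $v(F')\leq\vol(A)v(F)$. If the two spans agree, this is because $F$ contains the basis. If they differ, it follows from~\eqref{eq:v} and the choice of $R$. The same holds for columns. Since $\Phi(aa',bb')\leq\Phi(a,b)\Phi(a',b')$, we get
$$
\Psi(B_1)\leq\Psi(B_0)\,\Phi(\mu(A),\nu(B))\,(\vol(A)\vol(B))^\theta.
$$
The weights solve a linear program of constant size. Solving it with the objective rounded to constant accuracy, we obtain children of total weighted potential at most $\Psi(B_0)/2$. They cover, with weight at least $1$, every entry that is not in an output block.

\textbf{Rounding the weights.} Iterate the elementary step to a depth $D$, multiplying the weights along the branches. The blocks at depth $D$ have total weighted potential at most $2^{-D}\Psi(B_0)$. They cover with weight at least $1$ every entry not yet output.

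The tree has $e^{O(D)}$ nodes. The blocks that contain a given row $i\in I$ are determined by the signs of $e^{O(D)}$ affine functions at $\xi_i\in\RR^k$. As $k$ is fixed, there are only $e^{O(D)}$ types of rows, and likewise of columns. Run the greedy algorithm for weighted set cover on the pairs of types not yet output, with costs $\Psi$ computed up to a factor $2$. Compared with any fractional cover, it loses a factor logarithmic in the number of elements~\cite{chvatal}. It thus selects blocks of total potential $O(D2^{-D})\Psi(B_0)$. We fix a constant $D$ for which this is at most $\Psi(B_0)/2$, and recurse on the selected blocks.

\textbf{Total cost.} Processing $B_0$ in this way takes time, and produces output, $O(|I|+|J|)=O(\Psi(B_0))$. The total potential halves from one generation to the next. Hence the recursion stops, and its cost is at most a constant times the potential of the full matrix. By~\eqref{eq:v} this is $O(N^{2-\rho}U^{2k(k+1)\theta})$. It remains to take $\theta$ small.
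\end{proof}

\section{Optimal plans cannot be too diffuse}\label{sec:diffuse}

\subsection{Two bounds on a codimension}
Let $\pi$ be a $\rho$-diffuse plan on $\RR^r\times\RR^r$ with $r\leq k$. Let $(X,Y)\sim\pi$, and let $\pi^x$ be the law of $Y$ given $X=x$. Let $s$ be the least integer such that, with positive probability, $\pi^X$ charges a subspace of dimension $s$. By (D3), $s\geq1$. Select measurably such a subspace $W_x$ when there is one, and condition $\pi$ on the event $Y\in W_X$. We obtain a $\rho$-diffuse plan such that, for almost every $x$,
\begin{align}\label{eq:reduced}
\text{$\pi^x$ is carried by $W_x$ and charges no proper subspace of $W_x$.}
\end{align}
We assume~\eqref{eq:reduced} from now on, and let $t\coloneqq r-s$ be the codimension of $W_x$.

\begin{proposition}[Lower bound]\label{prop:low}
It holds $t\geq1+1/\rho$.
\end{proposition}

\begin{proposition}[Upper bound]\label{prop:up}
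It holds $t\leq C\rho k\log^5(2k)$, for an absolute constant $C$.
\end{proposition}

Together they give $\rho^2\geq1/(Ck\log^5(2k))$. This proves Thm.~\ref{thm:diffuse} for $k\geq6$ and fixes $c_0$. The case $k\leq5$ is treated in Section~\ref{sec:three}.

The intuition is as follows. The function $\langle\cdot,Y\rangle$ is nonnegative on $\supp\pi_1$ and vanishes at $X$, so it should vanish to first order there. Hence $\supp\pi_1$ behaves like a set of dimension $t$, tangent to $W_X^\perp$. On such a set, classical space partitions give a saving of $1/t$. On the other hand, $X$ removes a fraction $t/k$ of the dimensions available to $Y$, and this correlation gives a saving of about $t/k$.

\subsection{An information inequality}
Both proofs use (D2) through a strong data processing inequality, in the sense of~\cite{ahlswede}. It holds after conditioning on a well-chosen set.

\begin{lemma}\label{lem:info}
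Let $\rho'>\rho$. There are $\theta'>0$ and a Borel set $E\subset\supp\pi_1$ with $\pi_1(E)>0$ such that the following holds. For every $\zeta>0$, every Borel set $E'\subset E$ of positive $\pi_1$-measure contains a Borel set $A$ of positive $\pi_1$-measure such that, under $\pi(\cdot\,|X\in A)$,
\begin{align}\label{eq:info}
\MI(\omega;Y)+\theta'\,\EE\log\frac{\vol(A)}{\vol(A_\omega)}\leq\rho'\,\HH(\omega)+\zeta
\end{align}
for every countable Borel partition $(A_w)$ of $A$. Here $\omega$ is the index of the part that contains $X$.
\end{lemma}
Note that both terms on the left of~\eqref{eq:info} are nonnegative.
\begin{proof}
By (D2), $\pi_1\ll\mu$ and $\pi_2\ll\nu$. Let $E=\{d\pi_1/d\mu\geq1/2\}\cap\supp\pi_1$. Take $A\subset E$ with $a=\pi_1(A)>0$, and let $\nu_A$ be the law of $Y$ given $X\in A$. Since $\mu(A)\leq2a$, (D2) gives
$$
\nu_A(B)\leq2C\big(a^{-\rho}\nu(B)+\nu(B)^{1-\rho}\big).
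$$
For $z\geq0$, the set $B=\{d\nu_A/d\nu>e^za^{-\rho}\}$ has $\nu(B)\leq e^{-z}a^\rho$, hence $\nu_A(B)\leq4Ce^{-(1-\rho)z}$. Integrating in $z$ yields
$$
\KL(\nu_A|\nu)\leq\rho\log(1/a)+O(1),
$$
uniformly in $A$. Next, pick $r$ points in the closure of $A$, each as far as possible from the span of the previous ones. The successive distances are nonincreasing and their product is at most $\vol(A)$. So $A$ is within distance $\vol(A)^{1/r}$ of a hyperplane, and (D3) gives $a\leq C\vol(A)^{\theta/r}$. With $\theta'=(\rho'-\rho)\theta/r$, it follows that
$$
\mathcal J(A)\coloneqq\KL(\nu_A|\nu)+\rho'\log\pi_1(A)-\theta'\log\vol(A)
$$
is finite and bounded above. Choose $A\subset E'$ within $\zeta$ of the supremum of $\mathcal J$ over the subsets of $E'$ of positive measure. If $\HH(\omega)<\infty$, the chain rule gives
$$
\EE\mathcal J(A_\omega)-\mathcal J(A)=\MI(\omega;Y)-\rho'\HH(\omega)+\theta'\,\EE\log\frac{\vol(A)}{\vol(A_\omega)},
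$$
and the left-hand side is at most $\zeta$.
\end{proof}

\subsection{The lower bound: a blow-up argument}
\begin{proof}[Proof of Prop.~\ref{prop:low}]
Fix $\rho'>\rho$, and take $\theta'$ and $E$ from Lem.~\ref{lem:info}.

\textbf{Zooming in.} Metrize weak convergence on the probability measures on $\supp\pi_2$. Given $X\in E$, the random measure $\pi^X$ lies almost surely in the support of its own law. We can therefore find $x_0$ satisfying~\eqref{eq:reduced} such that, with $\kappa=\pi^{x_0}$, all the sets
$$
E_j=\{x\in E:\mathrm{dist}(\pi^x,\kappa)<1/j\}
$$
have positive measure. Let $A_j\subset E_j$ be given by Lem.~\ref{lem:info} with $\zeta=1$, and let $(X_j,Y_j)\sim\pi(\cdot\,|X\in A_j)$. Choose a basis of maximal determinant in the closure of $A_j$, and let $g_j$ be the linear map sending it to the canonical basis. Then $\vol(g_jA_j)=1$ and, by Cramer's rule, $g_jA_j\subset[-1,1]^r$. Define
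$$
\tilde X_j=g_jX_j,\qquad\tilde Y_j=\frac{g_j^{-\top}Y_j}{\Vert g_j^{-\top}Y_j\Vert},\qquad T_j=g_j^{-\top}(W_{x_0}^\perp),\qquad L_j=\frac{P_{T_j^\perp}\,g_j^{-\top}}{\Vert P_{T_j^\perp}\,g_j^{-\top}\Vert}.
$$
Along a subsequence, $T_j$ converges to a subspace $T$ of dimension $t$, $L_j$ converges to a map $L\neq0$ with range in $T^\perp$, and $(\tilde X_j,\tilde Y_j,Y_j)$ converges in law to a triple $(\tilde X,\tilde Y,Y_\infty)$. Let $K$ be the support of the law of $\tilde X$. The limit has four properties.
\begin{itemize}
\item[(a)] \emph{Almost surely, $\langle\tilde X,\tilde Y\rangle=0$ and $\langle\cdot,\tilde Y\rangle\geq0$ on $K$.} This is (D1), which is invariant under our change of variables and passes to weak limits.
\item[(b)] \emph{The law of $\tilde X$ charges no hyperplane.} Split $A_j$ according to whether $|\langle e,g_jx\rangle|<\delta$, for a unit vector $e$. The first part has $\vol\leq O(\delta)\vol(A_j)$. By~\eqref{eq:info}, its conditional probability is $O(1/\log(1/\delta))$ as $\delta\to0$, uniformly in $j$.
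\item[(c)] \emph{$Y_\infty$ has law $\kappa$ and is independent of $\tilde X$.} Indeed, the law of $Y_j$ given $X_j$ is within $1/j$ of $\kappa$.
\item[(d)] \emph{Almost surely, $V\coloneqq T+\RR\,LY_\infty$ has dimension $t+1$ and contains $\tilde Y$.} The map $L$ vanishes on $W_{x_0}^\perp$, so it does not vanish on all of $W_{x_0}$. By~\eqref{eq:reduced}, $LY_\infty\neq0$ almost surely. The vectors $P_{T_j^\perp}\tilde Y_j$ and $L_jY_j$ are collinear, hence so are $P_{T^\perp}\tilde Y$ and $LY_\infty$.
\end{itemize}

\textbf{Using convexity.} Condition on $Y_\infty$. This fixes $V$ and, by (c), does not change the law of $\tilde X$. Let $\mathcal C$ be the convex hull of $P_VK\cup\{0\}$. By (b), it has nonempty interior in $V$. A convex body has at most countably many facets, because the pyramids that join them to an interior point have disjoint nonempty interiors. By (b) again, almost surely $\tilde X$ is not orthogonal to any facet normal of $\mathcal C$. Hence, by (a) and (d), $\tilde Y^\perp\cap V$ is a supporting hyperplane of $\mathcal C$ that does not meet $\mathcal C$ in a facet.

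This means that $P_V(K\cap\tilde Y^\perp)$ spans a subspace of codimension at least $2$ in $V$. Since $T$ has codimension $1$ in $V$, some nonzero vector of $T$ is orthogonal to $K\cap\tilde Y^\perp$. This last property no longer involves $Y_\infty$. Let $Z=P_T\tilde X$. Since $\tilde X\in K\cap\tilde Y^\perp$, the matrix $\EE[ZZ^\top|\tilde Y]$ is almost surely singular on $T$. We can thus choose a hyperplane $\mathcal H$ of $T$, depending measurably on $\tilde Y$ alone, such that $Z\in\mathcal H$ almost surely. By (b), this forces $t\geq2$.

\textbf{A cutting in dimension $t$.} Apply Lem.~\ref{lem:cutting} in $T$ to the law of $\mathcal H$, with parameter $\delta$. By (b), $Z$ lies almost surely in one of the open cones. Let $\omega$ be its index, so that
$$
\HH(\omega)\leq(t-1+o(1))\log(1/\delta)\qquad\text{as }\delta\to0.
$$
The event that $\mathcal H$ meets the cone of index $\omega$ has probability $1$. It would have probability at most $\delta$ if $\omega$ and $\tilde Y$ were independent. Therefore $\MI(\omega;\tilde Y)\geq\log(1/\delta)$.

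Define $\omega_j$ in the same way from $P_T\tilde X_j$, with one extra value for the boundaries of the cones. The law of $Z$ does not charge these boundaries, so $(\omega_j,\tilde Y_j)$ converges in law to $(\omega,\tilde Y)$. By lower semicontinuity of the mutual information and~\eqref{eq:info},
$$
\log(1/\delta)\leq\MI(\omega;\tilde Y)\leq\liminf_j\MI(\omega_j;Y_j)\leq\rho'\HH(\omega)+1.
$$
Letting $\delta\to0$ and then $\rho'\downarrow\rho$ gives $\rho(t-1)\geq1$.
\end{proof}

\subsection{The upper bound: a chaining argument}
We view $Y$ as a density matrix, that is, a positive semidefinite matrix of unit trace. We view $X$ as a test that this matrix passes with certainty. Density matrices have low-entropy approximations that behave like them on most tests (Lem.~\ref{lem:learning}). We show that one of these approximations must reveal too much about $X$, unless $t$ is small.

\begin{proof}[Proof of Prop.~\ref{prop:up}]
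Let $\ell=\lceil\log_2(2k)\rceil$ and $\zeta=e^{-5\ell}$. In this proof $C$ denotes absolute constants. Apply Lem.~\ref{lem:info} with the two variables exchanged and $\rho'=2\rho$. After conditioning on a set of values of $Y$, we have
\begin{align}\label{eq:sdpi}
\MI(\omega;X)\leq2\rho\,\HH(\omega)+\zeta\qquad\text{for every countably valued function $\omega$ of $Y$.}
\end{align}
It is still true that $Y\in W_X$ and that the law of $Y$ charges no hyperplane. By Lem.~\ref{lem:forster}, there is an invertible $g$ such that $\hat Y=gY/\Vert gY\Vert$ satisfies $\EE\hat Y\hat Y^\top=\Id/r$. Let $\Pi_x$ be the orthogonal projection on $(gW_x)^\perp$, which has rank $t\geq1$. Let $X'$ be a copy of $X$ independent of $Y$. Then
$$
\Pi_X\hat Y=0\qquad\text{and}\qquad\EE\Vert\Pi_{X'}\hat Y\Vert^2=t/r\geq t/k.
$$

\textbf{Amplification.} Any $z\in[0,1]$ satisfies $z\leq2^{-\ell}+\sum_{i=1}^\ell2^{1-i}1_{z\geq2^{-i}}$, and $2^{-\ell}\leq t/(2k)$. Hence there is $D\in\{2,4,\dots,2^\ell\}$ such that
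$$
\PP\big(\Vert\Pi_{X'}\hat Y\Vert^2\geq1/D\big)\geq\alpha\coloneqq\frac{tD}{4\ell k},\qquad\text{and moreover}\quad\alpha\geq\frac{2^{-\ell}}{\ell}.
$$
Define $\tau=(\hat Y\hat Y^\top)^{\otimes D}$ and $F_x=\Id-(\Id-\Pi_x)^{\otimes D}$, and write $f(x,\tau')=\tr(F_x\tau')$ for a density matrix $\tau'$. Since $f(x,\tau)=1-(1-\Vert\Pi_x\hat Y\Vert^2)^D$, we have
\begin{align}\label{eq:gap}
f(X,\tau)=0\qquad\text{and}\qquad\PP\big(f(X',\tau)\geq1-1/e\big)\geq\alpha.
\end{align}

\textbf{A chain of approximations.} Let $\delta=1/(10(\ell+2))$, $G_j=10\ell\cdot2^j$ and $\Lambda=D\ell^3$. For $0\leq j\leq\ell+1$ there is a density matrix $\tau_j$, which is a countably valued function of $Y$, such that
\begin{align}\label{eq:chain}
\HH(\tau_j)\leq C\Lambda G_j\qquad\text{and}\qquad\PP\big(|f(X',\tau_j)-f(X',\tau)|>\delta\big)\leq e^{-G_j}.
\end{align}
For $j\leq\ell$, this is Lem.~\ref{lem:learning} for matrices of size $r^D$. For $j=\ell+1$, we instead round $\hat Y$ to a $\delta/(2D)$-net of the unit sphere and take the corresponding tensor power. The entropy is then at most $k\log(1+4D/\delta)\leq CG_{\ell+1}$. Since $f(x,\tau)$ is $2D$-Lipschitz in $\hat Y$, the error is at most $\delta$ for \emph{every} $x$. In particular $f(X,\tau_{\ell+1})\leq\delta$.

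\textbf{From $X'$ to $X$.} For any variable $\omega$ as in~\eqref{eq:sdpi}, any event $\mathcal E$ and any $z\in\RR$, the variational formula for $\KL$ gives
\begin{align}\label{eq:DV}
z\,\PP\big((X,\omega)\in\mathcal E\big)\leq\MI(\omega;X)+(e^z-1)\,\PP\big((X',\omega)\in\mathcal E\big).
\end{align}
For $0\leq j\leq\ell$, take $\omega=(\tau_j,\tau_{j+1})$ and $z=G_j/2$. Using~\eqref{eq:sdpi} and~\eqref{eq:chain}, we get
$$
\PP\big(|f(X,\tau_j)-f(X,\tau_{j+1})|>2\delta\big)\leq\frac{2}{G_j}\big(C\rho\Lambda G_j+\zeta+2e^{-G_j/2}\big)\leq C\rho\Lambda+\zeta.
$$
If none of these $\ell+1$ events occurs, then $f(X,\tau_0)\leq(2\ell+3)\delta<1/2$. Therefore
$$
\PP\big(f(X,\tau_0)\geq1/2\big)\leq(\ell+1)(C\rho\Lambda+\zeta).
$$
On the other hand, \eqref{eq:gap} and~\eqref{eq:chain} give $\PP(f(X',\tau_0)\geq1/2)\geq\alpha-\zeta$. We compare these two probabilities using~\eqref{eq:DV} with $\omega=\tau_0$ and $z=-1$, and obtain
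$$
\alpha-\zeta\leq2(\ell+1)(C\rho\Lambda+\zeta)+2(C\rho\Lambda\ell+\zeta).
$$
Since $(2\ell+5)\zeta\leq2^{-\ell}/(2\ell)\leq\alpha/2$, it follows that $\alpha\leq C\rho\Lambda\ell=C\rho D\ell^4$. By the definition of $\alpha$, this is $t\leq C\rho k\ell^5$.
\end{proof}

\section{The case of dimension three}\label{sec:three}
For $d\leq3$, that is $k\leq5$, a direct argument replaces Prop.~\ref{prop:up} and allows any $\rho<1$.

\begin{proof}[Proof of Thm.~\ref{thm:diffuse} for $k\leq5$]
Since $\rho<1$, Prop.~\ref{prop:low} gives $t\geq3$, so $\dim W_x\leq2$. Let $K=\supp\pi_1$. The measure $\pi^x$ is carried by the convex cone $\{y\in W_x:\langle\cdot,y\rangle\geq0\text{ on }K\}$. The boundary of this cone in $W_x$ lies in finitely many proper subspaces. By~\eqref{eq:reduced}, $Y$ is almost surely an interior point, and then $K\cap Y^\perp=K\cap W_X^\perp$.

The span $Z$ of this set is thus both a function of $Y$ and a function of $X$. It is a proper subspace that contains $X$, so by (D3) its law has no atom. Condition on a set $A$ from Lem.~\ref{lem:info}, with $\rho<\rho'<1$ and $\zeta=1$. For any integer $j$, some function $\omega$ of $Z$ is uniform on $j$ values. Then~\eqref{eq:info} gives $\log j\leq\rho'\log j+1$, which fails for large $j$.
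\end{proof}

\section{Conclusion}
The slack matrices of a quadratic transport problem have a multiscale structure at every temperature, and Alg.~\ref{alg:annealing} turns it into an exact solver. In dimension $d$, this structure is worth a saving of $d^{-1/2+o(1)}$ in the exponent, where classical space partitions give $\Theta(1/d)$.

Several questions remain. The factor $\log^{5/2}d$ is lost only in Prop.~\ref{prop:up}, and we do not know whether it is needed in Thm.~\ref{thm:cover}. We also do not know whether $U^\epsilon$ can be replaced by a power of $\log U$, or whether the result holds for real inputs. Finally, our blocks overlap. An explicit construction with disjoint blocks would be better suited to summing Gibbs kernels, and thus to accelerating Annealed Sinkhorn itself.

\appendix

\section{Background on flows and convex geometry}
The results of the two appendices are known. We state them in the form used above.

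\begin{lemma}[Minimum-cost flow]\label{lem:flow}
Consider a feasible uncapacitated flow problem on an acyclic network with $E$ arcs, whose costs and demands are integers bounded by $U$. An optimal flow and optimal integer dual potentials can be computed deterministically in time $E^{1+o(1)}(\log U)^{O(1)}$.
\end{lemma}
\begin{proof}
By~\cite[Thm.~1.1]{brand}, an exact minimum-cost flow on any graph with $E$ arcs, and with integer demands, capacities and costs bounded by $U$ in absolute value, can be computed deterministically in time $E^{1+o(1)}\log^2U$. We apply this with capacities too large to bind.

For the potentials, take the residual graph of the optimal flow, which has no negative cycle. Add a source joined to all vertices by arcs of cost $0$. The distances from this source are optimal integer potentials. To compute them, send one unit from the source to each vertex at minimum cost. Every vertex is reached along arcs with positive flow, and these arcs lie on shortest paths. A graph search then gives the distances.
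\end{proof}

\begin{lemma}[Cuttings~\cite{clarkson,haussler}]\label{lem:cutting}
Let $t\geq2$ and $\delta\in(0,1/2)$, and let $\mathcal H$ be a random hyperplane of $\RR^t$. There are $O_t((\delta^{-1}\log\delta^{-1})^{t-1})$ disjoint open simplicial cones, which cover $\RR^t$ up to finitely many hyperplanes, and each of which meets $\mathcal H$ with probability at most $\delta$.
\end{lemma}
\begin{proof}
The sets of hyperplanes that meet a given open simplicial cone form a class of finite VC dimension. By the $\varepsilon$-net theorem, there are $O_t(\delta^{-1}\log\delta^{-1})$ hyperplanes such that any such cone avoiding all of them meets $\mathcal H$ with probability at most $\delta$. Add the coordinate hyperplanes and triangulate the arrangement. An arrangement of $R$ hyperplanes through the origin yields $O_t(R^{t-1})$ cones.
\end{proof}

\begin{lemma}[Radial isotropy~\cite{forster}]\label{lem:forster}
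If the law of $Y\in\RR^r$ charges no hyperplane, there is an invertible $g$ such that $\hat Y=gY/\Vert gY\Vert$ satisfies $\EE\hat Y\hat Y^\top=\Id/r$.
\end{lemma}
\begin{proof}
We may assume $\Vert Y\Vert=1$. By compactness, there is $\delta\in(0,1)$ such that $\PP(|\langle e,Y\rangle|\leq\delta)\leq1/(2r)$ for all unit $e$. If $\det g=1$, then always $\Vert gY\Vert\geq\Vert g\Vert^{1-r}$, and $\Vert gY\Vert\geq\delta\Vert g\Vert$ with probability at least $1-1/(2r)$. So $\EE\log\Vert gY\Vert\geq\frac12\log\Vert g\Vert+\log\delta$. The left-hand side thus has a minimizer on $\{\det g=1\}$, and the claim is its first-order optimality condition.
\end{proof}

\section{Learning density matrices}
The following lemma is a consequence of the mistake bound for matrix multiplicative weights, as in~\cite{aaronson}.

\begin{lemma}\label{lem:learning}
Let $\tau$ be a random $K\times K$ density matrix, and let $F$ be an independent random symmetric matrix with $0\preceq F\preceq\Id$. For $\delta\in(0,1)$ and $G\geq1$, there is a density matrix $\tau'$, which is a countably valued function of $\tau$, such that
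$$
\HH(\tau')\leq2G\delta^{-2}\log K\qquad\text{and}\qquad\PP\big(|\tr(F(\tau-\tau'))|>\delta\big)\leq e^{-G}.
$$
\end{lemma}
\begin{proof}
Let $F_1,F_2,\dots$ be independent copies of $F$. Start from $H=0$ and maintain $\tau'=e^H/\tr e^H$. Call a matrix $F$ bad if $|\tr(F(\tau-\tau'))|>\delta$. While the bad matrices have probability more than $e^{-G}$, advance in the sequence to the next bad $F_i$, and replace $H$ by $H+zF_i$. Here $z=\pm4\delta$ has the sign of $\tr(F_i(\tau-\tau'))$.

The quantity $\log\tr e^H-\tr(H\tau)$ is nonnegative and starts at $\log K$. By the Golden--Thompson inequality and Hoeffding's lemma, an update changes it by at most
$$
\log\tr(\tau'e^{zF_i})-z\tr(F_i\tau)\leq z\tr(F_i(\tau'-\tau))+z^2/8\leq-2\delta^2.
$$
So there are at most $\log K/(2\delta^2)$ updates, after which the error bound holds.

Encode each update by the number of positions advanced, multiplied by the sign of $z$, and pad the list with zeros. Each symbol is an integer of mean absolute value at most $e^G$. Its entropy is therefore at most $1+\log(1+2e^G)\leq4G$. Given $(F_i)$, the symbols determine $\tau'$, so the conditional entropy of $\tau'$ is at most $2G\delta^{-2}\log K$. It remains to fix a realization of $(F_i)$ for which the procedure stops almost surely and this entropy bound holds.
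\end{proof}

\end{document}
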